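# Almost Sure Convergence of Asynchronous Primal-Dual Coordinate Descent without a Qualification Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bianchi, Hachem and Iutzeler proved that their distributed asynchronous primal-dual algorithm (DAPD) converges almost surely when the domains of the agents' costs share a relative interior point. We remove this qualification condition for problems with a nonempty bounded set of minimizers. With the same algorithm, step sizes and activation laws, the distance from every agent's current estimate to this set tends to zero almost surely. In particular, the original conclusion holds unchanged when the minimizer is unique. The result covers problems with no dual solution, for which the underlying operator has no fixed point and the dual iterates diverge. It rests on an almost sure tracking theorem for randomized Krasnosel'skii-Mann iterations without fixed points. Examples show that boundedness cannot be omitted, and that convergence to the set cannot be replaced by convergence to a point.

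## I. Introduction

Consider the convex program
$$\inf_{x\in\mathcal X}\ f(x)+g(x)+h(Mx),\tag{1}$$
where $M:\mathcal X\to\mathcal Y$ is a linear map between Euclidean spaces, $f$ has a Lipschitz gradient, and $g,h$ may be nonsmooth and take the value $+\infty$. The instance of main interest involves $N$ networked agents. Agent $n$ holds a smooth cost $f_n$ and a possibly nonsmooth cost $g_n$ on a Euclidean space $\mathcal E$, and the network has to solve
$$\inf_{\mathcal E}\ \sum_{n=1}^N(f_n+g_n).\tag{2}$$

Bianchi, Hachem and Iutzeler [1] solve (1) by a variant of the method of Vũ [2] and Condat [3], called ADMM+. Updating random blocks of its coordinates gives the asynchronous algorithm DAPD for (2). Their main result [1, Theorem 5] is that DAPD converges almost surely to a minimizer, provided one exists and
$$\bigcap_{n=1}^N\operatorname{ri}\operatorname{dom}g_n\neq\emptyset .\tag{3}$$
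Condition (3) supplies a fixed point of the ADMM+ operator, and the proof follows the distance to that point. However, (3) couples the private data of all the agents, and it fails in simple problems with a unique solution. The operator may then have no fixed point at all.

This paper establishes three results.

1. Randomized coordinate iterations of an averaged operator almost surely follow deterministic orbits on time windows $[k,k+k^\gamma]$, for every $\gamma<1$. No fixed point is needed and the step size is constant (Theorem 1).
2. If the minimizers form a nonempty bounded set, the primal iterates of randomized ADMM+ and of DAPD approach this set almost surely. No qualification condition is assumed and the iterates are not averaged (Theorems 2 and 3).
3. For every activation law and all admissible step sizes, this conclusion can fail for an unbounded solution set. For a bounded one, the iterates can have several cluster points (Proposition 1).

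Random coordinate updates of averaged operators were studied in [4], [1], [5], and developed further in [6]–[9]. These convergence theorems assume a fixed point or a primal-dual solution, or a qualification condition that provides one. The recent last-iterate bounds of [10], [11] concern the expected fixed point residual. A small residual does not by itself imply near-optimality when the dual iterates are unbounded.

The closest earlier result that we know is due to Luke and Malitsky [12, Theorem 1(ii)], building on [13]. It concerns another randomized primal-dual method, designed for linear constraints, which updates the whole dual vector at each step. When the solution set is bounded and the objective is bounded below, it shows without multipliers that the limit points of a *weighted average* of the iterates are solutions. For the iterates themselves, [12] assumes a multiplier.

Among deterministic results, Ryu, Liu and Yin [14] identify the Cesàro limit and the lower limit of the objective values of Douglas-Rachford splitting under strong duality alone. Andrews, Carpentier and Taylor [15] treat the augmented Lagrangian method without qualification. For random coordinate iterations without fixed points, Paeng, Park and Ryu [16] determine the limit of $z^k/k$, where $z^k$ is the iterate. This limit is zero in our setting.

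Section II recalls ADMM+. Section III contains the results on coordinate descent, and Section IV applies them to networks. Examples are given in Section V. The main proofs are in the Appendix.

## II. The Primal-Dual Algorithm

### A. Problem statement

Euclidean norms are written $|\cdot|$, and $\Gamma_0$ denotes the proper lower semicontinuous convex functions. The first assumption is taken from [1].

**Assumption 1.** The function $f$ is convex and differentiable, $g\in\Gamma_0(\mathcal X)$ and $h\in\Gamma_0(\mathcal Y)$. The map $M$ is injective, and $\nabla(f\circ M^{-1})$ is $L$-Lipschitz on the image of $M$.

The second one replaces the qualification condition of [1].

**Assumption 2.** The value $F^\star$ of (1) is finite, and the set $S$ of minimizers is nonempty and bounded.

### B. The ADMM+ operator

Fix $\tau,\rho>0$ such that
$$\sigma:=\tau^{-1}-\rho^{-1}>L/2.\tag{4}$$
After elimination of its auxiliary variables, one step of ADMM+ maps $z=(x,\lambda)\in\mathcal H:=\mathcal X\times\mathcal Y$ to $Tz=(\hat x,\hat\lambda)$, where
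$$\begin{aligned}
\hat\lambda&=\operatorname{prox}_{h^*/\rho}(\lambda+Mx/\rho),\\
\hat x&=\operatorname*{argmin}_{x'}\ g(x')+\langle\nabla f(x),x'\rangle+\frac{|M(x'-x)+\tau(2\hat\lambda-\lambda)|^2}{2\tau}.
\end{aligned}\tag{5}$$
Put $R=I-T$ and
$$V=\begin{pmatrix}\tau^{-1}M^*M&M^*\\ M&\rho I\end{pmatrix},\qquad \langle z,z'\rangle_V=\langle Vz,z'\rangle .$$
This is an inner product, because $|z|_V^2=\sigma|Mx|^2+\rho^{-1}|Mx+\rho\lambda|^2$. The next lemma is known [1]–[3]. We include the proof to show that it uses no qualification condition.

**Lemma 1.** *Under Assumption 1 and (4), the pair $(u,v)=VRz$ satisfies*
$$u\in\nabla f(x)+\partial g(\hat x)+M^*\hat\lambda,\qquad v\in\partial h^*(\hat\lambda)-M\hat x.\tag{6}$$
*Moreover, $T$ is $\alpha$-averaged with $\alpha=(2-L/(2\sigma))^{-1}<1$, that is,*
$$\langle Rz-Rz',z-z'\rangle_V\ge\frac1{2\alpha}|Rz-Rz'|_V^2\qquad(z,z'\in\mathcal H).\tag{7}$$

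*Proof.* The inclusions (6) are the optimality conditions of (5). Let $e=(e_x,e_\lambda)=Rz-Rz'$. Monotonicity of $\partial g$ and $\partial h^*$, followed by cocoercivity of $\nabla(f\circ M^{-1})$ (the Baillon-Haddad theorem [17]), gives
$$\langle e,z-z'-e\rangle_V\ge\langle\nabla f(x)-\nabla f(x'),x-x'-e_x\rangle\ge-\frac L4|Me_x|^2\ge-\frac L{4\sigma}|e|_V^2.\qquad\square$$

The fixed points of $T$ are the *primal-dual points*, namely the solutions of $0\in\nabla f(x)+\partial g(x)+M^*\lambda$ and $Mx\in\partial h^*(\lambda)$. Under Assumptions 1 and 2 there may be none.

## III. Coordinate Descent

### A. The random iteration and its mean operator

In this subsection and the next, $(\mathcal H,\langle\cdot,\cdot\rangle_V)$ is any Euclidean space, and $T=I-R$ is any operator satisfying (7) with $0<\alpha<1$.

Let $\mathcal H=\mathcal H_1\oplus\dots\oplus\mathcal H_J$ be an orthogonal decomposition with projectors $\Pi_j$. Let $(\xi^k)_{k\ge1}$ be i.i.d. random subsets of $\{1,\dots,J\}$ with $p_j=\mathbb P(j\in\xi^1)>0$ for all $j$. From a deterministic $z^0$, define
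$$z^{k+1}=z^k-\sum_{j\in\xi^{k+1}}\Pi_jRz^k.\tag{8}$$
A constant relaxation $\eta\in(0,1/\alpha)$ is covered as well, since $I-\eta R$ is $\alpha\eta$-averaged.

As in [4], [1], we use the weighted inner product
$$z\bullet z'=\sum_jp_j^{-1}\langle\Pi_jz,\Pi_jz'\rangle_V,\qquad\|z\|^2=z\bullet z.$$
Define
$$G=\sum_jp_j\Pi_jR,\qquad \bar T=I-G,\qquad r(z)=\|Gz\|,\qquad \bar z^k=\bar T^kz^0.$$
The *mean operator* $\bar T$ gives the conditional expectation of one step of (8). The *residual* $r(z)$ lies between two positive multiples of $|Rz|_V$. Since $\|Gz-Gw\|\le|Rz-Rw|_V$, inequality (7) yields
$$\|\bar Tz-\bar Tw\|^2\le\|z-w\|^2-(\alpha^{-1}-1)\|Gz-Gw\|^2.\tag{9}$$
Thus $\bar T$ is nonexpansive, $r$ is $2$-Lipschitz, and $r(\bar Tz)\le r(z)$.

### B. Randomized Krasnosel'skii-Mann iterations without fixed points

**Theorem 1.** *Assume that*
$$\sum_{j\le k}r(\bar z^j)^2=O(\log k).\tag{10}$$
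*For every $\gamma\in(0,1)$ there is $\kappa>0$ such that, almost surely, the following hold for all large $k$:*

*(a) $\|z^k-\bar z^k\|\le\log^2k$;*

*(b) there is a point $w^k$ such that*
$$r(w^k)\le k^{-\gamma/2}\qquad\text{and}\qquad\max_{0\le m\le k^\gamma}\|z^{k+m}-\bar T^mw^k\|\le k^{-\kappa}.$$

If $T$ has a fixed point, the sums in (10) are bounded, by (9). In general the variances of the random steps need not be summable, and one has to exclude that a large part of the noise arrives within a short window. This is done in Appendix A. Statement (b) is an asymptotic pseudotrajectory property in the sense of Benaïm and Hirsch [18], on windows of growing length.

### C. Randomized ADMM+

**Theorem 2.** *Let Assumptions 1 and 2 and condition (4) hold. Let $z^k=(x^k,\lambda^k)$ be generated by (8) with the operator (5), for any $V$-orthogonal decomposition and any $z^0$. Then, almost surely,*
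$$\operatorname{dist}(x^k,S)\to0,\qquad|\lambda^k|=o(\sqrt k),\qquad r(z^k)=O(k^{-\kappa}),$$
*where $\kappa>0$ is deterministic. If there is no primal-dual point, then $|\lambda^k|\to\infty$ almost surely.*

The proof is in Appendix B.

*Remark 1.* The basic estimate (18) below bounds suboptimality by the product $r(z)\|z\|$. Along the mean orbit the two factors are $O(k^{-1/2})$ and $o(k^{1/2})$. This settles the deterministic case, which is only a preliminary step here. These bounds leave no margin, whereas Theorem 1(b) loses a power of $k$. We close the gap by a recurrence argument: one suboptimal iterate would force a positive proportion of suboptimal iterates in the next $\sqrt k$ steps.

## IV. Distributed Optimization

### A. Network model

The agents $1,\dots,N$, with $N\ge2$, are the vertices of a connected undirected graph without loops. We write $m\sim n$ for neighbors, $d_n$ for the degree of $n$, and $d_{\min}=\min_nd_n$. The sets $\xi^k$ of active agents are i.i.d., and each agent is active with positive probability.

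**Assumption 3.**

(i) Each $f_n$ is convex with an $\bar L$-Lipschitz gradient, and $g_n\in\Gamma_0(\mathcal E)$.

(ii) Problem (2) has a finite value, and its set of minimizers $S_0$ is nonempty and bounded.

Part (ii) holds whenever the aggregate cost is proper and coercive, for example when (2) is feasible and one local cost is strongly convex or has a bounded domain.

### B. The asynchronous algorithm

Agent $n$ stores $x_n\in\mathcal E$ and one vector $\lambda_{nm}\in\mathcal E$ for each neighbor $m$.

**DAPD** [1]. Each agent $n\in\xi^{k+1}$ computes
$$\begin{aligned}
\lambda^{k+1}_{nm}&=\frac{\lambda^k_{nm}-\lambda^k_{mn}}2+\frac{x_n^k-x_m^k}{2\rho}\qquad(m\sim n),\\
x_n^{k+1}&=\operatorname{prox}_{\tau g_n/d_n}\Big[\Big(1-\frac\tau\rho\Big)x_n^k-\frac\tau{d_n}\nabla f_n(x_n^k)+\frac\tau{d_n}\sum_{m\sim n}\Big(\frac{x_m^k}\rho+\lambda^k_{mn}\Big)\Big]
\end{aligned}\tag{11}$$
and transmits the results to its neighbors. The other agents keep their variables.

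**Theorem 3.** *Let Assumption 3 hold, and let $\tau,\rho>0$ satisfy $\tau^{-1}-\rho^{-1}>\bar L/(2d_{\min})$. For every initial value, the DAPD iterates satisfy almost surely*
$$\max_n\operatorname{dist}(x_n^k,S_0)\to0\qquad\text{and}\qquad\max_{n,m}|x_n^k-x_m^k|=O(k^{-\kappa}),$$
*where $\kappa>0$ is deterministic. In particular, if (2) has a unique minimizer, all the sequences $(x_n^k)_k$ converge to it almost surely.*

The proof is in Appendix C. The conditions on the graph, the activations and the step sizes are those of [1, Theorem 5]. That theorem remains the relevant one when (3) holds.

## V. Illustrations

Let $g_1$ be the negative entropy on the nonnegative orthant of $\mathbb R^d$. Let the other $g_n$ be indicators of closed convex sets, and let the $f_n$ satisfy Assumption 3(i). Suppose that the problem is feasible and that the constraints together force some coordinate to vanish. The aggregate cost is strictly convex and coercive, so it has a unique minimizer. The subdifferential of $g_1$ is empty there, so no primal-dual point exists. By Theorem 3, every agent nevertheless converges to the minimizer.

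The next two examples mark the limits of the theorem. Both have two agents and $f_1=f_2=0$, and $g_1=+\infty$ outside the stated domain.

*Example A.* On $\mathbb R^2$, let $g_2$ be the indicator of $\{b=0\}$, and
$$g_1(a,b)=\sqrt b\,\big(a^2+a\sin(\log b)-100\big)\qquad(|a|\le1,\ b\ge0),$$
with the value $0$ at $b=0$. Here $S_0=[-1,1]\times\{0\}$.

*Example B.* On $\mathbb R^3$, let $g_2$ be the indicator of $\{b=0\}$, and
$$g_1(a,b,c)=-c\qquad\big(a,b\ge0,\ \ 0\le c\le\min(1,a^{4/5}b^{1/5})\big).$$
Here $S_0=[0,\infty)\times\{(0,0)\}$. This is a duality gap construction of a classical type.

**Proposition 1.** *Both examples satisfy Assumption 3(i). For every activation law of Section IV, all $0<\tau<\rho$ and every initial value, almost surely:*

*(a) in Example A, the sequence $(x_1^k)$ does not converge;*

*(b) in Example B, $\limsup_k\operatorname{dist}(x_1^k,S_0)\ge1$.*

The proof is in Appendix D.

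## VI. Conclusions and Perspectives

DAPD approaches every nonempty bounded solution set almost surely, whether or not multipliers exist. The probabilistic part of the proof applies to any averaged operator satisfying (10). We have not obtained a rate for the distance to the solution set, nor almost sure convergence of the objective values for general $g_n$. Time-varying relaxation is also left open.

## Appendix

The letters $c,C$ denote positive deterministic constants that may change from line to line. They may depend on the problem, the algorithm, $z^0$ and $\gamma$, but not on the running indices or points.

### A. Proof of Theorem 1

Let $z^+$ be the result of one random step (8) from $z$. For $t\ge1$, put
$$Q_t(z,w)=\|z-w\|^2+t\,r(w)^2,\qquad\Psi_t(z)=\min_wQ_t(z,w).$$
The minimum is attained. The function $t\mapsto\Psi_t(z)$ is nondecreasing and continuous, and $\Psi_t(z)\le t\,r(z)^2$. It is an analogue of Peetre's $K$-functional. Comparisons of random iterates with deterministic orbits also appear in [10], [16].

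**Lemma 2.** *There are $q\in(1,2]$ and $c_0,C_0>0$ such that, for all $z,w$ and $t\ge1$,*
$$\mathbb E\|z^+-\bar Tw\|^2\le\|z-w\|^2-2c_0r(z)^2+C_0r(w)^2,\tag{12}$$
$$\mathbb E\,Q_t(z^+,\bar Tw)^q\le(1+C_0/t)\,Q_t(z,w)^q-c_0\,Q_t(z,w)^{q-1}r(z)^2.\tag{13}$$

*Proof.* Let $a=Rz$ and $b=Rw$, with blocks $a_j,b_j$, and let $X=\|z^+-\bar Tw\|^2-\|z-w\|^2$. Expanding block by block,
$$\mathbb EX=-2\langle z-w,a-b\rangle_V+\sum_j\big[(1-p_j)|a_j|_V^2+p_j|a_j-b_j|_V^2\big].$$
Take $\varepsilon=(\alpha^{-1}-1)/2$. By (7) and the bound $|a_j|_V^2\le(1+\varepsilon)|a_j-b_j|_V^2+(1+1/\varepsilon)|b_j|_V^2$,
$$\mathbb EX\le-\varepsilon|a-b|_V^2+C|b|_V^2\le-\tfrac\varepsilon2|a|_V^2+C|b|_V^2.$$
This proves (12).

Write $Q=Q_t(z,w)$. Since $r(\bar Tw)\le r(w)$, we have $0\le Q_t(z^+,\bar Tw)\le Q+X$. Also $r(w)\le\sqrt Q$ and $r(z)\le3\sqrt Q$, so
$$X^2\le CQ\,\big(r(z)^2+r(w)^2\big).$$
The case $Q=0$ is therefore trivial. For $s\ge-1$ and $1<q\le2$, concavity gives $(1+s)^q\le(1+s)(1+(q-1)s)$. Hence, for $Q>0$,
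$$(Q+X)^q\le Q^q+qQ^{q-1}X+(q-1)Q^{q-2}X^2.$$
Take expectations and use (12). If $q-1$ is small enough,
$$\mathbb E(Q+X)^q\le Q^q+Q^{q-1}\big(-c_0r(z)^2+Cr(w)^2\big).$$
Since $r(w)^2\le Q/t$, this gives (13) after enlarging $C_0$. $\square$

The factor $1+C_0/t$ limits the use of (13) to about $t$ steps. Integrating over $t$ removes this limitation. The argument is in the spirit of Gehring's self-improvement lemma [19].

**Lemma 3.** *There are $\beta\in(0,q-1)$ and $C$ such that, for every $K\ge2$, the functions*
$$U_K(z)=\int_1^K\frac{\Psi_t(z)^q}{t^{1+\beta}}\,dt,\qquad Z_K(z)=\int_1^K\frac{\Psi_t(z)^q}{t^{2+\beta}}\,dt$$
*satisfy*
$$\mathbb E\,U_K(z^+)\le(1+C/K)\,U_K(z)-Z_K(z).\tag{14}$$

*Proof.* Omit the argument $z$, and set $Y=r^2\int_1^Kt^{-1-\beta}\Psi_t^{q-1}dt$. Apply (13) with a minimizing $w$ for each $t$, and integrate. This gives
$$\mathbb EU_K(z^+)\le U_K+C_0Z_K-c_0Y.$$
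With $C_1=C_0+1$, it suffices to show that $C_1Z_K\le c_0Y+CU_K/K$.

Let $\vartheta=c_0/(2C_1)$, $\beta\le(q-1)/2$ and $\Lambda=e^{1/\beta}$. In the integral $C_1Z_K$, the points $t>K/\Lambda$ contribute at most $C_1\Lambda U_K/K$. The points where $\Psi_t<\vartheta tr^2$ contribute at most $c_0Y/2$.

The remaining points form a compact subset of $[1,K/\Lambda]$. If it is nonempty, let $t_*$ be its maximum. Since $\Psi_t\le tr^2$, its contribution is at most
$$C_1r^{2q}\int_0^{t_*}t^{q-2-\beta}dt\le\frac{2C_1}{q-1}\,r^{2q}t_*^{q-1-\beta}.$$
On the other hand, $\Psi_t\ge\vartheta t_*r^2$ on $[t_*,\Lambda t_*]\subset[1,K]$, so
$$Y\ge\vartheta^{q-1}\,\frac{1-e^{-1}}\beta\,r^{2q}t_*^{q-1-\beta}.$$
If $\beta$ is small enough in terms of $q,c_0,C_0$, the last contribution is also at most $c_0Y/2$. $\square$

We now prove the theorem. Let $K$ run through the large powers of $2$, so that $\sum_K\log^{-2}K<\infty$. Let $\mathcal F_j=\sigma(\xi^1,\dots,\xi^j)$.

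*Proof of (a).* By (12), the process
$$\|z^j-\bar z^j\|^2+C_0\sum_{i=j}^{2K-1}r(\bar z^i)^2,\qquad 0\le j\le 2K,$$
is a nonnegative supermartingale. Its initial value is at most $C\log K$ by (10). The maximal inequality gives
$$\mathbb P\Big(\max_{j\le2K}\|z^j-\bar z^j\|>\log^2K\Big)\le C\log^{-3}K,$$
and (a) follows from the Borel-Cantelli lemma.

*Proof of (b).* Summing (12) also gives $\sum_{j<K}\mathbb E\,r(z^j)^2\le C\log K$. Choose a deterministic $k_0\in[K/4,K/2]$ with $\mathbb E\,r(z^{k_0})^2\le CK^{-1}\log K$. The event
$$\Omega_K=\{K\,r(z^{k_0})^2\le\log^3K\}\in\mathcal F_{k_0}$$
fails with probability at most $C\log^{-2}K$. On $\Omega_K$, the bound $\Psi_t\le tr^2$ gives $U_K(z^{k_0})\le K^{-\beta}\log^6K$. Since $(1+C/K)^{2K+1}$ is bounded, iterating (14) yields
$$\mathbb E\Big[\mathbf 1_{\Omega_K}\sum_{j=k_0}^{2K}Z_K(z^j)\Big]\le CK^{-\beta}\log^6K.$$

Let $n=\lceil(2K)^\gamma\rceil\le K/2$. Restricting the integral to $[n,2n]$ shows that $Z_K\ge cn^{-1-\beta}\Psi_n^q$. Hence one of the $n$ residue classes modulo $n$ in $\{k_0,\dots,2K\}$, call it $\mathcal I$, satisfies
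$$\mathbb E\Big[\mathbf 1_{\Omega_K}\sum_{j\in\mathcal I}\Psi_n(z^j)^q\Big]\le C(n/K)^\beta\log^6K.\tag{15}$$

For $j\in\mathcal I$, choose $w_j$ attaining $\Psi_n(z^j)$ as a function of $z^j$, which takes finitely many values. By (13),
$$(1+C_0/n)^{-m}\,Q_n(z^{j+m},\bar T^mw_j)^q,\qquad m\ge0,$$
is a nonnegative supermartingale. Therefore, for $\delta>0$,
$$\mathbb P\Big(\max_{m\le2n}Q_n(z^{j+m},\bar T^mw_j)>\delta^2\ \Big|\ \mathcal F_j\Big)\le C\delta^{-2q}\Psi_n(z^j)^q.$$

Take $\kappa=\beta(1-\gamma)/(4q)$ and $\delta=(2K)^{-\kappa}$. By (15), the probability that this maximum exceeds $\delta^2$ for some $j\in\mathcal I$ is at most
$$C\log^{-2}K+CK^{-\beta(1-\gamma)/2}\log^6K.$$
These bounds are summable over $K$. Almost surely, all the maxima are thus at most $\delta^2$ for large $K$.

Given $k\in[K,2K)$, take $j\in\mathcal I$ with $k-n<j\le k$, and set $w^k=\bar T^{k-j}w_j$. Then $n\,r(w^k)^2\le\delta^2\le1$, and $\|z^{k+m}-\bar T^mw^k\|\le\delta\le k^{-\kappa}$ for $0\le m\le n$. This proves (b). $\square$

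### B. Proof of Theorem 2

#### 1) Pointwise inequalities

Fix $x^\star\in S$ and define the closed proper convex function
$$\Phi(x,v)=f(x)+g(x)+h(Mx+v)-F^\star.$$
The following consequences of Assumption 2 are standard.

**Lemma 4.** *For all $x,v$,*
$$\Phi(x,v)\ge c|x|-C(1+|v|).\tag{16}$$
*If $v_i\to0$, then $\liminf_i\Phi(x_i,v_i)\ge0$ for every sequence $(x_i)$. For each $\delta>0$ there is $\theta>0$ such that $\Phi(x,v)\ge\theta$ whenever $\operatorname{dist}(x,S)\ge\delta$ and $|v|\le\theta$.*

*Proof.* Choose $\varrho$ with $S\subset\{|x-x^\star|<\varrho\}$. By lower semicontinuity and compactness, there is $\varepsilon>0$ such that $\Phi(x,v)\ge\varepsilon$ when $|x-x^\star|=\varrho$ and $|v|\le\varepsilon$.

The function $\Phi$ is bounded below on the convex body $\{|x-x^\star|\le\varrho,\ |v|\le\varepsilon\}$. For large $C$, the convex function $\Phi+C|v|$ is therefore at least $\varepsilon$ on the boundary of this body. It vanishes at the center, so it is at least $\varepsilon|x-x^\star|/\varrho$ outside the body. This gives (16).

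If either remaining claim failed, there would be a violating sequence with $v_i\to0$ and $\Phi(x_i,v_i)$ bounded above. By (16), $(x_i)$ has a cluster point $x$. In the first case $\Phi(x,0)<0$. In the second, $\Phi(x,0)\le0$ and $x\notin S$. Both are impossible. $\square$

Let $W$ be the symmetric positive definite operator such that $z\bullet z'=\langle Wz,z'\rangle$. Then the pair in (6) is $(u,v)=VRz=WGz$. In particular $|u|$, $|v|$ and $|z-Tz|$ are at most $Cr(z)$. Define
$$\mathcal L(x,\lambda)=f(x)+g(x)+\langle Mx,\lambda\rangle-h^*(\lambda)-F^\star,$$
$$\ell(z)=\mathcal L(\hat x,\hat\lambda),\qquad\phi(z)=\Phi(\hat x,v).$$
By (6) and the Fenchel-Young equality, $\ell(z)$ and $\phi(z)$ are finite, and $\phi(z)=\ell(z)+\langle v,\hat\lambda\rangle$.

Convexity and the descent lemma give $f(x')\ge f(\hat x)+\langle\nabla f(x),x'-\hat x\rangle-\frac L2|M(\hat x-x)|^2$. Together with (6), this shows that for all $x',\lambda'$,
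$$\begin{aligned}
\mathcal L(x',\hat\lambda)&\ge\ell(z)+\langle u,x'-\hat x\rangle-Cr(z)^2,\\
\mathcal L(\hat x,\lambda')&\le\ell(z)-\langle v,\lambda'-\hat\lambda\rangle.
\end{aligned}\tag{17}$$

Take $x'=x^\star$, and note that $\mathcal L(x^\star,\cdot)\le0$. With $z^\circ=(x^\star,0)$, we obtain
$$\phi(z)\le Gz\bullet(z-z^\circ)+Cr(z)^2,\tag{18}$$
and hence
$$2\phi(z)\le\|z-z^\circ\|^2-\|\bar Tz-z^\circ\|^2+Cr(z)^2.\tag{19}$$
From (16),
$$\phi(z)\ge c|x|-C(1+r(z)).\tag{20}$$
Combining (18), (20) and $\ell=\phi-\langle v,\hat\lambda\rangle$ gives
$$|x|+|\ell(z)|\le C\big(1+r(z)\|z\|+r(z)^2\big).\tag{21}$$

Finally, consider two points $z,z'$ with residuals $r,r'$. Bound $\mathcal L(\hat x',\hat\lambda)$ from below by (17) at $z$, and from above by (17) at $z'$. Removing the hats costs $C(r+r')^2$, so
$$\ell(z')-\ell(z)\ge\langle u,x'-x\rangle-\langle v',\lambda'-\lambda\rangle-C(r+r')^2.\tag{22}$$
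Using this also with the two points exchanged, we get
$$|\ell(z')-\ell(z)|\le C(r+r')\big(\|z'-z\|+r+r'\big).\tag{23}$$

#### 2) Displacements along an orbit of the mean operator

The next lemma controls the motion of the dual variable by the size of the primal variable and the variation of $\ell$.

**Lemma 5.** *Let $y^i=\bar T^iy^0=(x^i,\lambda^i)$, let $r=r(y^0)$, and let $1\le s\le n$ be integers. Put $\omega=\max_{0\le i,j<2n}|\ell(y^i)-\ell(y^j)|$. Then*
$$\|y^{n+s}-y^n\|^2\le\frac1n\sum_{i<n}\|y^{i+s}-y^i\|^2\le\frac Cn\Big(\sum_{i<2n}|x^i|^2+s^2\omega+s(n+s^2)r^2\Big).\tag{24}$$

*Proof.* The first inequality holds because $\|y^{i+s}-y^i\|$ is nonincreasing in $i$. For the second, write
$$y^{i+1}-y^i=(a_i,b_i),\qquad W=\begin{pmatrix}A&B^*\\B&D\end{pmatrix}.$$
The operators $A,D$ are positive definite, and $|a_i|+|b_i|\le Cr$. At $y^i$ we have $u=-Aa_i-B^*b_i$ and $v=-Ba_i-Db_i$. For $1\le t\le s$, inequality (22) gives
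$$\ell(y^{i+t})-\ell(y^i)+Cr^2\ge-\sum_{l=0}^{t-1}\langle Aa_i+B^*b_i,a_{i+l}\rangle+\sum_{l=1}^{t}\langle b_{i+t-l},Ba_{i+t}+Db_{i+t}\rangle .$$

Introduce the correlations
$$\Gamma^A_l=\sum_{i<n}\langle a_i,Aa_{i+l}\rangle,\qquad\Gamma^B_l=\sum_{i<n}\langle b_i,Ba_{i+l}\rangle,\qquad\Gamma^D_l=\sum_{i<n}\langle b_i,Db_{i+l}\rangle.$$
Each is $O(nr^2)$, and each changes by $O(sr^2)$ when the range of $i$ is shifted forward by at most $s$.

Sum the preceding inequality over $0\le i<n$. The differences of $\ell$ add up to at most $t\omega$. The right side becomes
$$-\sum_{l=0}^{t-1}(\Gamma_l^A+\Gamma_l^B)+\sum_{l=1}^t(\Gamma_l^B+\Gamma_l^D)+O(s^2r^2).$$
The terms $\Gamma^B_l$ cancel except for $l=0$ and $l=t$. Thus
$$\sum_{l=0}^{t-1}(\Gamma_l^D-\Gamma_l^A)\le s\omega+C(n+s^2)r^2.$$
Summing over $t=1,\dots,s$ gives
$$\sum_{l=0}^{s-1}(s-l)(\Gamma_l^D-\Gamma_l^A)\le s^2\omega+Cs(n+s^2)r^2.$$

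Write $|x|_A^2=\langle Ax,x\rangle$. Expanding $x^{i+s}-x^i$ into increments yields
$$\sum_{i<n}|x^{i+s}-x^i|_A^2=2\sum_{l=0}^{s-1}(s-l)\Gamma^A_l-s\Gamma_0^A+O(s^3r^2).$$
The same identity holds for $\lambda$ and $D$. Consequently,
$$\sum_{i<n}|\lambda^{i+s}-\lambda^i|_D^2\le\sum_{i<n}|x^{i+s}-x^i|_A^2+2s^2\omega+Cs(n+s^2)r^2,$$
and (24) follows by equivalence of norms. $\square$

#### 3) The mean orbit

**Lemma 6.** *We have $\|\bar z^k\|=o(\sqrt k)$ and $r(\bar z^k)=O(k^{-1/2})$.*

*Proof.* By (16), the function $\Phi(x,v)+\frac k2|v|^2$ has a minimizer $(x_k,v_k)$. Its minimum is at most $\Phi(x^\star,0)=0$. Hence $(x_k)$ is bounded and $v_k\to0$, again by (16). Lemma 4 then gives $k|v_k|^2\to0$.

In the variables $x$ and $Mx+v$, the penalized function is a separable function plus a smooth one. Its optimality conditions, with $\lambda_k=-kv_k$, are
$$0\in\nabla f(x_k)+\partial g(x_k)+M^*\lambda_k,\qquad Mx_k+v_k\in\partial h^*(\lambda_k).$$
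Apply (5) at $w=(x_k,\lambda_k)$. The second inclusion and nonexpansiveness of the proximity operator give $|\hat\lambda-\lambda_k|\le|v_k|/\rho$. By the first inclusion, $x_k$ solves the minimization in (5) when $\hat\lambda$ is replaced by $\lambda_k$. That problem is strongly convex, so $|\hat x-x_k|\le C|v_k|$. Therefore $r(w)\le C|v_k|$.

Since $\|\bar z^k-w\|\le\|z^0-w\|+k\,r(w)$, we obtain
$$\|\bar z^k\|\le C(1+k|v_k|)=o(\sqrt k).\tag{25}$$

Now put $r_i=r(\bar z^i)$ and $b_n=nr_n^2$. By (21) and (25), for $n\le i<3n$ the primal part of $\bar z^i$ and the value $\ell(\bar z^i)$ have size at most $C+o(1)\sqrt{b_n}$. Apply Lemma 5 to the orbit starting at $\bar z^n$. For $1\le s\le\sqrt n$,
$$\sum_{i=n}^{2n-1}\|\bar z^{i+s}-\bar z^i\|^2\le Cn\big(1+o(1)b_n\big),$$
where $o(1)$ tends to zero as $n\to\infty$, uniformly in $s$.

Let $\delta_i=\bar z^{i+1}-\bar z^i$. By (9), $\sum_{i\ge n}\|\delta_{i+1}-\delta_i\|^2\le Cr_n^2$. The Cauchy-Schwarz inequality gives
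$$\|\bar z^{i+s}-\bar z^i-s\delta_i\|^2\le s^3\sum_{l<s}\|\delta_{i+l+1}-\delta_{i+l}\|^2.$$
Sum over $n\le i<2n$ and use $\|\delta_i\|\ge r_{2n}$. We get $ns^2r_{2n}^2\le Cn(1+o(1)b_n)+Cs^4r_n^2$, that is,
$$b_{2n}\le C\frac n{s^2}\big(1+o(1)b_n\big)+C\frac{s^2}nb_n.$$
Choose $s=\lfloor\varepsilon\sqrt n\rfloor$ with a small fixed $\varepsilon>0$. Then $b_{2n}\le C+b_n/2$ for large $n$. So $(b_{2^j})_j$ is bounded, and the claim follows because $(r_i)$ is nonincreasing. $\square$

#### 4) Orbits restarted near the mean orbit

**Lemma 7.** *Let $\delta>0$. For all large $k$, the following holds. If $\|y-\bar z^k\|\le\log^2k$ and $k^{5/6}\le m\le k$, then the primal part of $\bar T^my$ is within distance $3\delta$ of $S$.*

*Proof.* Write $y^i=\bar T^iy=(x^i,\lambda^i)$, and put
$$\Delta=\log^2k,\qquad n=\lceil k^{4/5}\rceil,\qquad s=\lceil\sqrt k\rceil.$$
All estimates below are uniform in $y$. Nonexpansiveness gives $\|y^i-\bar z^{k+i}\|\le\Delta$ for all $i$. By Lemma 6, there are $\varepsilon_k\to0$ such that $\|y^i-z^\circ\|\le\varepsilon_k\sqrt k$ for $i\le2k$.

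*Step 1: the residual and the variation of $\ell$.* By (9), $\sum_i\|Gy^i-G\bar z^{k+i}\|^2\le C\Delta^2$. Since $r(\bar z^{k+i})^2\le C/k$ and $r(y^i)$ is nonincreasing,
$$r(y^i)\le\varrho:=C\Delta/\sqrt n\qquad(i\ge n).$$
Let $i,j\ge n$ with $|i-j|\le2n$. By (23),
$$|\ell(y^i)-\ell(\bar z^{k+i})|\le C\varrho\Delta,\qquad|\ell(\bar z^{k+i})-\ell(\bar z^{k+j})|\le Cn/k.$$
As $\varrho\Delta=o(n/k)$, it follows that $|\ell(y^i)-\ell(y^j)|\le Cn/k$.

*Step 2: the displacement over $s$ steps becomes bounded.* Let
$$\Theta_i=\max_{0\le t\le s}\|y^{i+t}-y^i\|.$$
This sequence is nonincreasing, and $\Theta_0\le2\Delta+C$. Summing (19) gives
$$\frac1s\sum_{t<s}\phi(y^{i+t})\le\varepsilon_k\Theta_i+C\varrho^2\qquad(n\le i\le k).\tag{26}$$
By (20), for the same $i$,
$$\frac1s\sum_{t<s}|x^{i+t}|\le C(1+\varepsilon_k\Theta_i),\qquad\text{and hence}\qquad|x^i|\le C(1+\Theta_i).$$

Let $n\le j\le k-2n$. Cover $[j,j+2n)$ by consecutive windows of length $s$ and multiply these two bounds. This gives
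$$\frac1n\sum_{i=j}^{j+2n-1}|x^i|^2\le C(1+\Theta_j)(1+\varepsilon_k\Theta_j).$$
Apply Lemma 5 to the orbit starting at $y^j$, with every lag up to $s$. By Step 1, $s^2\omega/n\le C$, and
$$s(n+s^2)\varrho^2/n\le Ck^{-1/10}\log^4k\le C.$$
Thus $\Theta_{j+n}^2\le C(1+\Theta_j)(1+\varepsilon_k\Theta_j)$. For large $k$ this implies
$$\Theta_{j+n}\le\tfrac12\Theta_j+C.$$
Iterate $\lceil\log k\rceil$ times from $j=n$, and note that $n(1+\lceil\log k\rceil)\le k^{5/6}-s$ for large $k$. We obtain a constant $\Theta_*$, independent of $k$ and $y$, such that $\Theta_i\le\Theta_*$ for all $i\ge k^{5/6}-s$.

*Step 3: recurrence.* This step is a finite-time form of the classical recurrence argument for bounded orbits of nonexpansive maps; compare [20].

Suppose that $\operatorname{dist}(x^m,S)>3\delta$ for some $m\in[k^{5/6},k]$. Choose $\delta'>0$ such that $\|z-z'\|\le\delta'$ implies $|x-x'|\le\delta$. As $\mathcal H$ is finite-dimensional, a ball of radius $\Theta_*$ can be covered by $N_*$ sets of diameter at most $\delta'$, with $N_*$ independent of $k$.

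The points $y^{m-s},\dots,y^{m-1}$ lie in such a ball. So there are indices $i_1<\dots<i_\nu$ in $[m-s,m)$, with $\nu\ge s/N_*$, such that $\|y^{i_l}-y^{i_1}\|\le\delta'$ for all $l$. Applying $\bar T^{m-i_1}$ gives
$$\|y^{m+i_l-i_1}-y^m\|\le\delta'\qquad(l=1,\dots,\nu).$$

These are $\nu$ distinct indices in $[m,m+s)$. At each of them, $\operatorname{dist}(\hat x,S)\ge2\delta-C\varrho\ge\delta$ and $|v|\le C\varrho\to0$. Lemma 4 therefore gives $\phi\ge\theta$ there, with $\theta>0$ independent of $k$. At the other indices of the window, Lemma 4 gives $\phi\ge-o(1)$. Inequality (26) with $i=m$ now yields
$$\theta/N_*-o(1)\le\varepsilon_k\Theta_*+C\varrho^2,$$
which is false for large $k$. $\square$

#### 5) End of the proof

Lemma 6 implies (10), so Theorem 1 applies. Take $\gamma=9/10$, and fix an outcome for which its conclusions hold.

For a large integer $j$, put $m=\lceil j^{5/6}\rceil$ and $k=j-m$. Then $k^{5/6}\le m\le k^{9/10}$. By Theorem 1(b),
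$$\|z^j-\bar T^mz^k\|\le\|z^{k+m}-\bar T^mw^k\|+\|w^k-z^k\|\le2k^{-\kappa}.$$
By Theorem 1(a), Lemma 7 applies to $y=z^k$. Since $\delta$ is arbitrary, $\operatorname{dist}(x^j,S)\to0$.

Theorem 1(a) and (25) give $\|z^k\|=o(\sqrt k)$. Moreover,
$$r(z^k)\le r(w^k)+2\|z^k-w^k\|\le k^{-9/20}+2k^{-\kappa}.$$
Every cluster point of $(z^k)$ is therefore a fixed point of $T$. If there is none, then $\|z^k\|\to\infty$. Since $(x^k)$ is bounded, this forces $|\lambda^k|\to\infty$. $\square$

### C. Proof of Theorem 3

We use the reformulation of [1]. Let $\mathcal X=\mathcal E^N$, and let $\mathcal Y$ consist of the families $(y_{nm})$ indexed by ordered pairs of neighbors. Set $(Mx)_{nm}=x_n$, $f(x)=\sum_nf_n(x_n)$ and $g(x)=\sum_ng_n(x_n)$. Let $h$ be the indicator of the subspace $\{y_{nm}=y_{mn}\text{ for all }m\sim n\}$.

Since $|Mx|^2=\sum_nd_n|x_n|^2$, Assumption 1 holds with $L=\bar L/d_{\min}$, and so does (4). By connectedness, $S=\{(x,\dots,x):x\in S_0\}$, so Assumption 2 holds.

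The conjugate $h^*$ is the indicator of $\{\lambda_{nm}=-\lambda_{mn}\text{ for all }m\sim n\}$. The first line of (5) is thus the first line of (11), and
$$2\hat\lambda_{nm}-\lambda_{nm}=-\lambda_{mn}+(x_n-x_m)/\rho.$$
Substituting this in the second line of (5) gives the second line of (11). Finally,
$$|z|_V^2=\sum_n\sum_{m\sim n}\big(\sigma|x_n|^2+\rho^{-1}|x_n+\rho\lambda_{nm}|^2\big),$$
so the blocks $(x_n,(\lambda_{nm})_{m\sim n})$ are $V$-orthogonal. Hence DAPD is an instance of (8), and Theorem 2 applies.

By (6), $M\hat x+v\in\operatorname{dom}h$. Therefore $|\hat x_n-\hat x_m|\le2|v|$ for neighbors, and $\max_{n,m}|x_n^k-x_m^k|\le Cr(z^k)$ by connectedness. $\square$

### D. Proof of Proposition 1

**(a)** For $b>0$ and $|a|\le1$, differentiation gives
$$\partial_ag_1=\sqrt b\,(2a+\sin\log b),\qquad-\sqrt b\,\partial_bg_1\in[48,52],$$
$$\partial_{aa}g_1=2\sqrt b,\qquad|\partial_{ab}g_1|\le\tfrac52b^{-1/2},\qquad\partial_{bb}g_1\ge23\,b^{-3/2}.$$
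The Hessian is positive definite, and $g_1$ is continuous on its closed domain. So $g_1\in\Gamma_0$, and Assumption 3 holds. Note that $\partial g_1(a,0)=\emptyset$.

On $\operatorname{dom}\Phi$, the coordinate $b$ of $x_1$ is at most $2|v|$, so $\Phi(x,v)\ge-C|v|^{1/2}$. In the proof of Lemma 6 this gives $|v_k|\le Ck^{-2/3}$. By (25), $\|\bar z^k\|=O(k^{1/3})$.

Take $w^k$ from Theorem 1 with $\gamma=9/10$. In $Tw^k$, write $\hat x_1=(a_k,b_k)$ and $\hat\lambda_{12}=-\hat\lambda_{21}=(\mu_k,\nu_k)$. Almost surely, $Tw^k-z^k\to0$ and $z^{k+1}-z^k\to0$. With Theorems 1(a) and 3, this gives
$$b_k\to0,\qquad\nu_k=O(k^{1/3}),\qquad\nu_{k+1}-\nu_k\to0.$$

Inclusion (6) for Agent 2 shows that $\mu_k=O(k^{-9/20})$. For Agent 1, it shows that $b_k>0$ and
$$\sqrt{b_k}\,|2a_k+\sin\log b_k|=O(k^{-9/20}),\qquad\sqrt{b_k}\,(\nu_k+o(1))\in[48,52].$$
The first relation also holds when $|a_k|=1$, because the normal cone term then has the same sign as $\partial_ag_1$.

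The second relation implies $\nu_k\to\infty$ and $b_k^{-1/2}=O(k^{1/3})$. The first then gives $2a_k+\sin\log b_k\to0$. Since $2\log(50/48)<0.1$,
$$\limsup_k\big|2a_k+\sin\big(2\log(50/\nu_k)\big)\big|<0.1.$$
The sequence $\log\nu_k$ tends to infinity with vanishing increments, so the sine has both $1$ and $-1$ as cluster points. Hence $(a_k)$ does not converge, and neither does $(x_1^k)$.

**(b)** The domain of $g_1$ is closed and convex, because the weighted geometric mean is concave and continuous. So Assumption 3(i) holds. Lemmas 1 and 2 apply, since they do not use Assumption 2.

For large $k$, let $t=k^{1/5}$ and
$$x_1'=(t,t^{-4},1),\qquad x_2'=(t,0,1),\qquad w=(x',0).$$
Each $x_n'$ minimizes $g_n$, so (11) gives $r(w)\le Ct^{-4}$. Consequently $\|\bar T^jw\|\le\|w\|+k\,r(w)\le Ct$ for $j\le k$. Summing (12) along the orbit of $w$, we obtain
$$\max_{j\le k}\mathbb E\|z^j\|^2\le Ct^2,\qquad\sum_{j<k}\mathbb E\,r(z^j)^2\le Ct^2.$$

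Choose $j=j(k)\in[k/2,k)$ with $\mathbb E\,r(z^j)^2\le Ct^{-3}$. Let $(\hat x,\hat\lambda)=Tz^j$, and let $\hat c$ be the third coordinate of $\hat x_1$. By (6) and the bound $|\hat x_1-\hat x_2|\le2|v|$,
$$\begin{aligned}
0\le1-\hat c=g(\hat x)-g(x')&\le\langle u,\hat x-x'\rangle-\big\langle\hat\lambda_{12},(\hat x_1-\hat x_2)-(x_1'-x_2')\big\rangle\\
&\le C\big(r(z^j)+t^{-4}\big)\big(\|z^j\|+r(z^j)+t\big).
\end{aligned}$$
The Cauchy-Schwarz inequality gives $\mathbb E(1-\hat c)\le Ct^{-1/2}$. Since $|x_1^j-\hat x_1|\le Cr(z^j)$, the third coordinate of $x_1^{j(k)}$ tends to $1$ in probability, and hence almost surely along a subsequence. This coordinate vanishes on $S_0$, which proves (b). $\square$

## References

[1] P. Bianchi, W. Hachem and F. Iutzeler, "A coordinate descent primal-dual algorithm and application to distributed asynchronous optimization," *IEEE Trans. Automat. Control*, vol. 61, 2016; arXiv:1407.0898.

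[2] B. C. Vũ, "A splitting algorithm for dual monotone inclusions involving cocoercive operators," *Adv. Comput. Math.*, vol. 38, 2013.

[3] L. Condat, "A primal-dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms," *J. Optim. Theory Appl.*, vol. 158, 2013.

[4] F. Iutzeler, P. Bianchi, P. Ciblat and W. Hachem, "Asynchronous distributed optimization using a randomized alternating direction method of multipliers," *Proc. IEEE CDC*, 2013.

[5] P. L. Combettes and J.-C. Pesquet, "Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping," *SIAM J. Optim.*, vol. 25, 2015.

[6] J.-C. Pesquet and A. Repetti, "A class of randomized primal-dual algorithms for distributed optimization," arXiv:1406.6404.

[7] Z. Peng, Y. Xu, M. Yan and W. Yin, "ARock: an algorithmic framework for asynchronous parallel coordinate updates," *SIAM J. Sci. Comput.*, vol. 38, 2016.

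[8] O. Fercoq and P. Bianchi, "A coordinate-descent primal-dual algorithm with large step size and possibly nonseparable functions," *SIAM J. Optim.*, vol. 29, 2019.

[9] A. Alacaoglu, O. Fercoq and V. Cevher, "Random extrapolation for primal-dual coordinate descent," *Proc. ICML*, 2020.

[10] D. Cortild, C. Cartis and J. Peypouquet, "Stochastic Krasnoselskii-Mann iterations: convergence without uniformly bounded variance," arXiv:2604.22581.

[11] R. Tamizholi, S. Chandak and R. Singh, "Optimal last-iterate bounds for nonexpansive stochastic approximation," arXiv:2611.13846.

[12] D. R. Luke and Y. Malitsky, "Block-coordinate primal-dual method for the nonsmooth minimization over linear constraints," arXiv:1801.04782.

[13] Y. Malitsky, "The primal-dual hybrid gradient method reduces to a primal method for linearly constrained optimization problems," arXiv:1706.02602.

[14] E. K. Ryu, Y. Liu and W. Yin, "Douglas-Rachford splitting and ADMM for pathological convex optimization," arXiv:1801.06618.

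[15] R. Andrews, J. Carpentier and A. Taylor, "Augmented Lagrangian methods for infeasible convex optimization problems and diverging proximal-point algorithms," arXiv:2506.22428.

[16] J. Paeng, J. Park and E. K. Ryu, "Coordinate-update algorithms can efficiently detect infeasible optimization problems," arXiv preprint, 2023.

[17] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Springer, 2011.

[18] M. Benaïm and M. W. Hirsch, "Asymptotic pseudotrajectories and chain recurrent flows, with applications," *J. Dynam. Differential Equations*, vol. 8, 1996.

[19] F. W. Gehring, "The $L^p$-integrability of the partial derivatives of a quasiconformal mapping," *Acta Math.*, vol. 130, 1973.

[20] C. M. Dafermos and M. Slemrod, "Asymptotic behavior of nonlinear contraction semigroups," *J. Funct. Anal.*, vol. 13, 1973.
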